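# Inverse Variance Weighting Is Optimal Below Cubic Size: The Exact Efficiency of Divide-and-Conquer Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large ordinal and binary logistic models are often trained by cutting the data into blocks, summarizing each block without synchronization, and adding the summaries. Averaging adds vectors of length $D$, the feature dimension. Inverse variance weighting adds $D\times D$ matrices. We determine the best statistical efficiency of any method of this form, for Gaussian features, blocks of size proportional to $D$, and many blocks. The summary and the final merging step are arbitrary.

The optimal efficiency is a staircase in the summary length. For lengths between $2D^r$ and $D^{r+1-\delta}$ it equals $I_r/I_\infty$, a constant computed from a one-dimensional polynomial approximation. In particular, inverse variance weighting with suitable leave-one-out weights cannot be improved by any summary of length $D^{3-\delta}$. No summary of polynomial length is as efficient as pooling the data. For binary labels, the efficiency at any fixed polynomial length tends to zero as the signal grows.

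**KEYWORDS:** Ordinal Ranking, Logistic Regression, Divide-and-Conquer, Lower Bounds

## 1 INTRODUCTION

Ratings, risk grades and advertising outcomes are ordered labels. They are commonly predicted by comparing one linear score with $K-1$ thresholds, which can be trained by a reduction to binary classification [18]. Tang, Chaudhuri, Bagherjeiran and Zhou [25] asked for a solver that reads the data once, never synchronizes its workers, and loses nothing against a fit on the full data. Their robust inverse variance weighted average (RIVWA) adds one matrix and one vector from each block. They argue that the matrix is needed for efficiency, and that more data can be handled by using more blocks.

Their theory lets the block size $n$ grow with $D$ fixed. Their experiments reach a different regime. On the Criteo data, $1000$ blocks leave about two observations per feature in each block, and the merging rules then differ sharply. This raises three questions. Which matrix should a block send? Would a longer summary help? Can any summary of reasonable length match the full data?

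We answer these questions when $n/D\to\alpha\in(0,\infty)$. Our contributions are as follows.

- We find the exact optimal risk of all methods that add block summaries, at every polynomial length away from the integer powers of $D$.
- We give an explicit inverse variance rule that is optimal up to length $D^{3-\delta}$. It works for every $\alpha>0$, including separable blocks and blocks with fewer observations than features.
- We show that the unavoidable efficiency loss at level $r$ is positive and of exact order $\alpha^{-r}$ for large $\alpha$. For binary labels it tends to $100\%$ as the signal grows.

The main difficulty is the lower bound. A block consists of about $\alpha D^2$ numbers, so a summary of length $D^{2.5}$ can contain the whole block. Bounds on the information in one message therefore say nothing. The information is lost when the messages are added.

## 2 RELATED WORK

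Given estimates $\hat\theta_m$ and matrices $H_m$ from $M$ blocks, the two standard rules are
$$\text{SA: }\ \frac1M\sum_m\hat\theta_m,\qquad\qquad \text{IVWA: }\ \Big(\sum_mH_m\Big)^{-1}\sum_mH_m\hat\theta_m .$$
Simple averaging (SA) is analyzed in [5, 26], and Hessian weighting in [19]. RIVWA has the second form, with a de-biased lasso estimate and the Hessian at the lasso fit. These analyses require blocks that are large relative to the dimension or sparsity. In fixed dimension, Liu and Ihler [20] relate the loss from merging local estimates to statistical curvature.

The closest results are those of Rosenblatt and Nadler [24] and Dobriban and Sheng [9, 10]. They compute the risk of particular averaging rules for $n$ proportional to $D$, and [10] includes a limit of infinitely many blocks. For linear regression, adding Gram matrices and cross products is exact, so the staircase ends at its second step.

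Known communication lower bounds restrict the number of bits in a message [1, 3, 4, 11]. Dagan and Feldman [8] prove lower bounds for non-interactive learning under privacy or communication constraints on individual examples. Here a worker can learn from its entire block, its message can be longer than its data, and we seek the exact constant.

Several ingredients come from earlier work.

- Polynomial approximate sufficient statistics were proposed in [16]. Our polynomials adapt to each observation.
- Our matrix weights have the form of the site parameters of expectation propagation [21, 23].
- Equation (4) is the known Bayes fixed point for generalized linear models [2]. We include a short proof by the standard cavity method.
- The Hermite rank estimate in Lemma A.3 is related to the polynomial staircase for linearized networks [12].
- Our choice of a convenient block size by pigeonhole is in the spirit of the pinning lemma [22].

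To our knowledge, optimality over arbitrary block summaries is new, as is the argument that passes from one observation to a whole block without loss.

## 3 ORDINAL MODEL AND SUMMABLE SUMMARIES

Fix $K\ge2$, thresholds $b_1>\dots>b_{K-1}$, and $\gamma>0$. Let $\sigma$ be the logistic function. Given $\beta$, the observations are independent, with
$$x\sim\mathcal N(0,I_D),\qquad \Pr(y>k\mid x)=\sigma(x^\top\beta+b_k).$$
This is the model fitted by the logistic reduction, and $K=2$ is logistic regression.

Put $b_0=\infty$ and $b_K=-\infty$. The class probability and its score are
$$p_y(z)=\sigma(z+b_{y-1})-\sigma(z+b_y),\qquad s_y(z)=(\log p_y)'(z)=1-\sigma(z+b_{y-1})-\sigma(z+b_y).\tag{1}$$
Thus $|s_y|\le1$ and $-\frac12\le s_y'<0$.

The ranking of instances is determined by the direction $u=\beta/\|\beta\|$, which is our target. We average the risk over $\beta\sim\mathcal N(0,\tau I_D)$, where $\tau=\gamma^2/D$. In the lower bounds the algorithm may know $\gamma$, the thresholds and the feature distribution.

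**Definition.** A *summable summary of length $L$* is a measurable, possibly randomized, map $\phi$ from a block of $n$ observations to $\mathbb R^L$. It has a finite second moment, and its entries lie on a grid of any fixed spacing. Each block applies $\phi$ independently. The estimate $\hat u$ is any measurable function of $M$ and $\sum_{m=1}^M\phi_m$.

The grid may be arbitrarily fine. It prevents one exact real number from storing a whole histogram. In fixed-point arithmetic, SA has length $O(D)$, while IVWA and RIVWA have length $O(D^2)$. Define
$$\mathcal R(L)=\inf_{\phi,\hat u}\ \limsup_{M\to\infty}\ M\,E\|\hat u-u\|^2 .$$
Let $\mathcal R_{\rm pool}$ be the same quantity when $\hat u$ may use all the raw data.

## 4 AN OPTIMAL DIVIDE AND CONQUER ALGORITHM

For $V\in(0,\gamma^2]$, consider the scalar model
$$\omega\sim\mathcal N(0,\gamma^2-V),\qquad z\mid\omega\sim\mathcal N(\omega,V),\qquad y\mid z,\omega\sim p_y(z).\tag{2}$$
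Here $z$ represents the true linear score of an observation, and $\omega$ its prediction from the rest of the block.

Let $\nu$ be the law of $z$ given $(\omega,y)$, with mean $\mu$ and variance $v$. Let $\pi_r(z;\omega,y)$ be the projection of $s_y$, in $L^2(\nu)$, onto polynomials of degree less than $r$. Set
$$I_r(V)=E\,\pi_r(z;\omega,y)^2,\qquad I_\infty=E\,s_y(z)^2.\tag{3}$$
From now on, $V$ is the solution in $(0,\gamma^2)$ of
$$\frac1V=\frac1{\gamma^2}+\alpha I_1(V),\tag{4}$$
which is unique by Lemma A.1. Write $q=\gamma^2-V$ and $I_r=I_r(V)$.

For a polynomial $f$, integration by parts gives
$$E_\nu[s_yf]=E_\nu\big[f\,(z-\omega)/V-f'\big].\tag{5}$$
Hence
$$\pi_1=\frac{\mu-\omega}V,\qquad \pi_2=\Big(\frac\mu v-\frac\omega V\Big)-\Big(\frac1v-\frac1V\Big)z.$$
Since $E[s_y(z)\mid z,\omega]=0$, the projection property and (5) give, for $r\ge2$,
$$E[z\pi_r]=E[\omega\pi_r]=0,\qquad -E\,\partial_z\pi_r=I_r.\tag{6}$$
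The first two levels are therefore
$$I_1=\frac{V-Ev}{V^2},\qquad I_2=E\frac1v-\frac1V .$$

**The matrix rule.** Within a block, let $\bar\beta_{-i}$ be the posterior mean of $\beta$ without observation $i$, and put $\omega_i=x_i^\top\bar\beta_{-i}$. Compute $\mu_i$ and $v_i$ from $(\omega_i,y_i)$ by one-dimensional integration. The block sends
$$H=\sum_{i=1}^n\Big(\frac1{v_i}-\frac1V\Big)x_ix_i^\top,\qquad g=\sum_{i=1}^n\Big(\frac{\mu_i}{v_i}-\frac{\omega_i}V\Big)x_i.$$
The merged estimate is
$$\hat\beta=\Big(\sum_mH_m\Big)^{-1}\sum_mg_m.\tag{7}$$
The weights in $H$ lie in $(0,\frac12]$. They replace the Hessian weights of IVWA and RIVWA, and the data need not be expanded.

**The rule at level $r$.** For $r\ge2$, put
$$\Psi(\theta)=\sum_{i=1}^nx_i\,\pi_r(x_i^\top\theta;\omega_i,y_i),\qquad \kappa=n\gamma I_r.$$
For $r=1$, let $\Psi$ be constant, equal to the posterior mean of the block, and put $\kappa=q/\gamma$.

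A block sends the coefficients of $\Psi$ and the vector $\sum_iy_ix_i$, with unbiased random rounding. For large $D$ these are at most $2D^r$ numbers. Let $\bar\Psi$ be the average polynomial, and $u_0$ the direction of the summed vectors. The estimate $\hat u$ is the direction of
$$u_0+\kappa^{-1}(I_D-u_0u_0^\top)\,\bar\Psi(\gamma u_0).\tag{8}$$

## 5 THEORETICAL RESULTS

Throughout, $D\to\infty$ and $n/D\to\alpha\in(0,\infty)$. All proofs are in the Appendix.

**Theorem 5.1.** *Fix an integer $r\ge1$ and $\delta\in(0,1)$. If $2D^r\le L\le D^{r+1-\delta}$, then*
$$\mathcal R(L)\to\frac1{\alpha\gamma^2I_r},\qquad \mathcal R_{\rm pool}\to\frac1{\alpha\gamma^2I_\infty}.$$
*The optimal efficiency is thus $I_r/I_\infty$, and rule (8) attains it.*

At the second level, the plain inverse variance formula has the optimal asymptotic variance.

**Theorem 5.2.** *For $\beta$ in a set of probability tending to one, the estimate (7) converges as $M\to\infty$ to $t_\beta u$ with $t_\beta>0$, and*
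$$\sqrt M\,\big(\hat\beta/\|\hat\beta\|-u\big)\xrightarrow{d}\mathcal N(0,\Sigma_\beta).$$
*As $D\to\infty$, we have $t_\beta\to\gamma$ and $\operatorname{tr}\Sigma_\beta\to1/(\alpha\gamma^2I_2)$ in probability. If $(\gamma,b)$ is only known to lie in a compact set of admissible values, the same holds when each block estimates it from its own data.*

The definition of $\mathcal R(L)$ lets $M$ grow before $D$. For numerically stable merges, the lower bound already applies with polynomially many blocks, and no grid is needed.

**Theorem 5.3.** *Let $\phi$ take arbitrary values in the unit ball of $\mathbb R^L$, with $L\le D^{r+1-\delta}$. Let $\hat u=F(M^{-1}\sum_m\phi_m)$, where $F:\mathbb R^L\to\mathbb R^D$ is $B$-Lipschitz. If $M/(1+B^2L)^3\to\infty$, then*
$$\liminf_{D\to\infty}\ M\,E\|\hat u-u\|^2\ge\frac1{\alpha\gamma^2I_r}.$$

## 6 SIZE OF THE EFFICIENCY LOSS

**Corollary 6.1.** *Fix $r\ge1$.*

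*(a) For all $\alpha$, $\gamma$ and thresholds, $I_r<I_\infty$. No summable summary of polynomial length is fully efficient.*

*(b) As $\alpha\to\infty$,*
$$1-\frac{I_r}{I_\infty}\sim\frac{E\,s_y^{(r)}(z)^2}{r!\,I_\infty^{\,r+1}}\ \alpha^{-r}.$$

*(c) If $K=2$, with $\alpha$ and $b_1$ fixed, then $I_r/I_\infty=O(\gamma^{-1/2})$ as $\gamma\to\infty$.*

Part (b) measures the value of the matrix. The best vector summary loses a fraction of order $D/n$ of the data, and the best matrix summary loses a fraction of order $(D/n)^2$. The fixed-dimension theory corresponds to $\alpha=\infty$, where both losses vanish. Part (c) shows that, for nearly separable binary data, changing the regularizer, the bias correction or the weights cannot prevent a large loss.

## 7 DISCUSSION

The results support the choice of a $D\times D$ summary in [25]. With the right weights, nothing of length $D^{3-\delta}$ does better. They also show that the goal of losing nothing cannot be met by adding summaries of polynomial length when $n=O(D)$.

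The restriction to one sum is essential. A merger that keeps every raw block has the pooled risk, and methods with further rounds, such as [17], are outside our model. We also use Gaussian features and a dense isotropic prior. Sparse coefficients, unknown feature covariance, and the transitions at $L=D^{r+o(1)}$ remain open.

## APPENDIX: PROOFS

We write $E_\beta$ for expectation given $\beta$. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ refer to $L^2$ under the joint law. Constants $C,c$ do not depend on $D$. Let $\mathcal F_n$ be generated by the first $n$ observations, let $\bar\beta_n=E[\beta\mid\mathcal F_n]$, and let
$$S_n=\sum_{i\le n}x_i\,s_{y_i}(x_i^\top\beta)$$
be the block score. Then $\|S_n\|_2^2=nD(I_\infty+o(1))$ and $E_\beta\|S_n\|^2\le nD$.

### A.1 What one block knows

The negative log posterior has Hessian at least $\tau^{-1}I_D$. Under any such law, $\operatorname{Var}F\le\tau E\|\nabla F\|^2$ by the Brascamp–Lieb inequality [6]. Applying this to linear tilts shows that every centered unit linear functional is sub-Gaussian with variance proxy $\tau$.

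Tilt the posterior by $p_y(x^\top\beta)^t$, for $0\le t\le1$. The derivative of its mean in a unit direction is a covariance, bounded by $\tau\|x\|$. Hence
$$\text{adding the observation }(x,y)\text{ moves the posterior mean by at most }\tau\|x\|.\tag{9}$$
All moments of $\|\bar\beta_n\|$ are bounded, by Jensen's inequality.

**Lemma A.1.** *Equation (4) has a unique solution. In probability, $\|\bar\beta_n\|^2\to q$ and $\beta^\top\bar\beta_n\to q$.*

*Proof.* In this proof $V$ varies. Put
$$\Xi(V)=1-V/\gamma^2-\alpha VI_1(V),\qquad\text{where }\ VI_1(V)=1-Ev/V.$$
This function is continuous on $[0,\gamma^2]$, with $\Xi(0)=1$ and $\Xi(\gamma^2)<0$.

Observing $\omega$ is equivalent to observing $z$ in Gaussian noise of precision $t=1/V-1/\gamma^2$. The derivative formula of [14], applied given $y$, says that $\frac d{dt}Ev=-E[v^2]$. Since $v\le V$,
$$\frac d{dt}\frac{Ev}V=Ev-\frac{E[v^2]}V\ge0 .$$
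So $\Xi$ is strictly decreasing in $V$ and has one zero.

Let $V_n=(\gamma^2-\|\bar\beta_n\|^2)_+$, and let $\beta'$ be an independent posterior draw. By the variance bound, $(\beta-\bar\beta_n)^\top\bar\beta_n$ and $(\beta-\bar\beta_n)^\top(\beta'-\bar\beta_n)$ tend to zero in $L^2$. Since $\|\beta\|^2\to\gamma^2$, we have $\|\beta-\bar\beta_n\|^2-V_n\to0$ in $L^1$.

Integration by parts under the posterior gives
$$E\big[(S_n-\beta/\tau)^\top(\beta-\bar\beta_n)\mid\mathcal F_n\big]=-D.$$
Multiply by $\Xi(V_n)$ and use exchangeability. With $z_n=x_n^\top\beta$,
$$E\big[\Xi(V_n)(1-V_n/\gamma^2)\big]=-\alpha E\big[\Xi(V_n)\operatorname{Cov}(s_{y_n}(z_n),z_n\mid\mathcal F_n)\big]+o(1).\tag{10}$$

For continuous $F$ of linear growth,
$$E[F(z_n)\mid\mathcal F_{n-1},x_n]-\int F\,d\mathcal N(x_n^\top\bar\beta_{n-1},V_{n-1})\to0\quad\text{in }L^2.$$
To see this, expand the square using two posterior draws, and integrate over $x_n$. Each of the three terms integrates $F\otimes F$ against a centered bivariate Gaussian. In each, the variances are $\gamma^2+o_P(1)$ and the covariance is $\gamma^2-V_{n-1}+o_P(1)$. The terms therefore cancel in the limit.

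Apply this to $p_y$, $zp_y$, $s_yp_y$ and $zs_yp_y$. By Bayes' rule, the conditional law of $y_n$ and the covariance in (10) agree asymptotically with those of model (2) at $V_{n-1}$. In that model the covariance is $v/V_{n-1}-1$, by (5). The covariances are uniformly integrable because $|s_y|\le1$. Also $V_n-V_{n-1}\to0$ by (9).

Thus (10) gives $E\,\Xi(V_n)^2\to0$. So $V_n$ converges in probability to the zero of $\Xi$, and both claims follow. ∎

### A.2 The part of the score that a short summary misses

Let $\rho=s_y-\pi_r$, and standardize (2) by $G_1=\omega/\sqrt q$ and $G_2=(z-\omega)/\sqrt V$. Fix $\varepsilon>0$. There is a function $U(g_1,g_2,y)$, smooth and compactly supported in $(g_1,g_2)$, such that
$$E\big[U(g_1,G_2,y)\,G_2^j\big]=0\quad\text{for all fixed }g_1,y\text{ and }0\le j<r,\tag{11}$$
and such that $\rho_U=U(G_1,G_2,y)/p_y(z)$ satisfies $E(\rho-\rho_U)^2\le\varepsilon^2$.

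Indeed, $\rho\,p_y$ satisfies (11), and still does after truncation in $g_1$. Approximate the truncation by a smooth compactly supported function, keeping $g_1$ in a fixed bounded interval. The moments $a_j(g_1,y)$ of the approximant are small in $L^2$, by Cauchy–Schwarz. Subtract $\sum_{j<r}a_j(g_1,y)\psi_j(g_2)$, where the $\psi_j\in C_c^\infty$ are fixed and $E[\psi_j(G_2)G_2^l]=1[j=l]$ for $j,l<r$. This restores (11). The correction is small because $1/p_y$ is bounded on its support.

Given $\beta$ and a vector $a$, define orthonormal vectors $e_1,e_2$ by
$$e_1=a/\|a\|,\qquad \beta=c_1e_1+c_2e_2,\quad c_2>0.$$
Let $\chi=\chi(\|a\|,c_1,c_2)\in[0,1]$ be smooth, compactly supported in $(0,\infty)^3$, and equal to one near $(\sqrt q,\sqrt q,\sqrt V)$. Set $\chi=0$ where the frame is undefined. Write $x=x_\parallel+x_\perp$ relative to the span of $e_1,e_2$, and define
$$f=\chi\,\frac{U(x^\top e_1,x^\top e_2,y)}{p_y(x^\top\beta)},\qquad t=fx_\parallel,\qquad \zeta=fx_\perp=fx-t.$$
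Both $f$ and $t$ are bounded.

Let $f_i,t_i,\zeta_i$ be their values at $(x,y)=(x_i,y_i)$ and $a=\bar\beta_{-i}$, and put $R_n=\sum_{i\le n}\zeta_i$. Given $\beta$ and the other observations, $x_\perp$ is centered and independent of $(x_\parallel,y)$. So
$$E[\zeta_i\mid\beta,\text{ all observations except }i]=0.\tag{12}$$

**Lemma A.2.** *We have $E_\beta\|S_n-R_n\|^2/(nD)\to E(s_y-\rho_U)^2$ in $L^1$. If $r\ge2$, then also $\|\sum_it_i\|_2=o(D)$.*

*Proof.* Given $(\beta,a)$, each diagonal term has expectation
$$(D-2)\,E[(s_y-f)^2\mid\beta,a]+O(1).$$
By Lemma A.1 and bounded convergence, these terms give the stated limit. By (12), the only off-diagonal terms that can be nonzero are $E_\beta\,\zeta_i^\top\zeta_j$.

Take $(i,j)=(1,2)$. Let primes denote the quantities computed with the posterior mean that omits both observations. Conditional centering gives
$$E_\beta\,\zeta_1^\top\zeta_2=E_\beta\,(\zeta_1-\zeta_1')^\top(\zeta_2-\zeta_2').$$

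Move $a$ along the segment between the two means used for observation $1$. On the support of $\chi$, the derivatives of the frame satisfy $\|\dot e_1\|+\|\dot e_2\|\le C\|\dot a\|$, and
$$|\dot f|+\|\dot t\|\le C\big(\|\dot a\|+|x_1^\top\dot e_1|+|x_1^\top\dot e_2|\big).$$
The vector $x_1$ is independent of $\beta$ and of both means. By (9), every $L^k$ norm of $f_1-f_1'$ and of $\|t_1-t_1'\|$ is $O(D^{-1/2})$. The same holds for observation $2$.

The $L^k$ norms of $x_1^\top x_2$ and $\|x_i\|$ are $O(\sqrt D)$. Expanding $\zeta=fx-t$ and using Hölder's inequality gives $E|E_\beta\,\zeta_1^\top\zeta_2|=O(D^{-1/2})$. The off-diagonal terms thus total $o(nD)$.

If $r\ge2$, then (11) with $j=0,1$ gives $E[t\mid\beta,a]=0$. Hence $E\,t_1'^\top t_2'=0$ and $E\,t_1^\top t_2=O(D^{-1/2})$, which proves the second claim. ∎

### A.3 The information bound

Fix any measurable $A:\mathbb R^D\to\mathbb R^{D\times(L+1)}$. Let $\mathcal H_n$ be the closure in $L^2$ of all square-integrable vectors $A(\beta)\varphi$, where $\varphi$ is $\mathcal F_n$-measurable. Let $\Pi_n$ be the orthogonal projection onto $\mathcal H_n$. Assume $L\le D^{r+1-\delta}$.

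We first treat one observation.

**Lemma A.3.** *Uniformly in $A$ and $n$, we have $\|\Pi_n\zeta_n\|_2^2\le CD^{1-\delta/4}$.*

*Proof.* Condition on $\mathcal F_{n-1}$, which fixes $a=\bar\beta_{n-1}$ and $e_1$. Put
$$T_y(\beta,x)=p_y(x^\top\beta)\,\zeta=\chi\,U(x^\top e_1,x^\top e_2,y)\,x_\perp .$$

*Step 1: two posterior draws.* Take independent posterior draws $\beta,\beta'$ with $\chi\chi'\ne0$, and let $\vartheta=e_2^\top e_2'$. We claim that, in Frobenius norm,
$$\big\|E_x\,T_y(\beta,x)T_y(\beta',x)^\top\big\|_F^2\le C\big(D\vartheta^{2r}+\vartheta^{2r-2}\big).\tag{13}$$
The operator norm is bounded by a constant, so we may assume $|\vartheta|\le\frac12$.

Let $G=x^\top e_2$ and $G'=x^\top e_2'$. If $F$ is orthogonal to polynomials of degree less than $j$, its Hermite expansion gives
$$|EF(G)\tilde F(G')|\le|\vartheta|^j\,\|F\|_2\|\tilde F\|_2.$$
We use this conditionally on $x^\top e_1$.

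On the orthogonal complement of $e_1,e_2,e_2'$, the matrix in (13) is the identity times $E[UU']$. This scalar is $O(|\vartheta|^r)$ by (11). The remaining part has rank at most one, with norm
$$\frac{\big|E\big[(G'-\vartheta G)(G-\vartheta G')\,UU'\big]\big|}{1-\vartheta^2}.$$
The product of the two linear factors is $(1+\vartheta^2)GG'-\vartheta G^2-\vartheta G'^2$. The function $GU$ is orthogonal to polynomials of degree less than $r-1$. So this norm is $O(|\vartheta|^{r-1})$, which proves (13).

Now $\vartheta=e_2^\top(\beta'-a)/c_2'$, and $c_2'\ge c$ when $\chi'\ne0$. The sub-Gaussian bound gives $E[\vartheta^{2j};\chi\chi'\ne0]\le C_jD^{-j}$. Hence the left side of (13) has expectation at most $CD^{1-r}$.

*Step 2: rank.* Draw $Q=D^r$ independent posterior samples $\beta_1,\dots,\beta_Q$, independently of $x$, and delete those with $\chi=0$. Stack the remaining vectors $Q^{-1/2}T_y(\beta_l,x)$ into $\mathbf T_y(x)$. Stack the corresponding matrices $A(\beta_l)$, and let $P$ project onto the column space of the result. Then $P$ has rank at most $L+1$ and does not depend on $x$.

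Let $\Gamma_y=E_x\mathbf T_y\mathbf T_y^\top$. Its diagonal blocks contribute at most $CD/Q$ to $\|\Gamma_y\|_F^2$. By Step 1, $E\|\Gamma_y\|_F^2\le CD^{1-r}$. Thus $Y=\sum_y\|P\mathbf T_y\|^2$ satisfies
$$EY=\sum_yE\operatorname{tr}(P\Gamma_y)\le\sqrt{L+1}\sum_yE\|\Gamma_y\|_F\le CD^{1-\delta/2}.$$

*Step 3: label probabilities.* Let $\Lambda=\max_{l,y}1/p_y(x^\top\beta_l)$ over the retained draws, with $\Lambda=1$ if there are none. For $h=A(\beta)\varphi$, write $\varphi_y$ for the value of $\varphi$ when the last observation is $(x,y)$. Then
$$\langle h,\zeta_n\rangle_2=E\sum_y\frac1Q\sum_l\big(A(\beta_l)\varphi_y\big)^\top T_y(\beta_l,x).$$
The stacked vectors $A(\beta_l)\varphi_y$ lie in the range of $P$. Also
$$E\sum_y\frac1Q\sum_lp_y(x^\top\beta_l)\,\|A(\beta_l)\varphi_y\|^2\le\|h\|_2^2.$$
By Cauchy–Schwarz, $\langle h,\zeta_n\rangle_2\le\|h\|_2\,(E\Lambda Y)^{1/2}$.

Retained draws have bounded norm, and $1/p_y(z)\le Ce^{|z|}$. So $E\Lambda^j\le C_jQ$ for every $j$. Since $Y\le C\|x\|^2$, taking $j$ large gives $E[\Lambda Y;\Lambda>D^{\delta/4}]=o(1)$. Therefore $E\Lambda Y\le CD^{1-\delta/4}$. ∎

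Summing this bound over the observations by the triangle inequality would lose a whole step of the staircase. We avoid the loss by showing that, at some slightly larger block size, the projected score depends little on any one observation.

**Proposition A.4.** *Uniformly in $A$, we have $\|\Pi_nS_n\|_2^2\le nD\,(I_r+o(1))$.*

*Proof.* Keep $A$ fixed, let the block size $j$ vary, and put $h_j=\Pi_jS_j$. The spaces $\mathcal H_j$ increase with $j$, and $S_j-S_{j-1}$ is orthogonal to $\mathcal H_{j-1}$. Hence $\Pi_{j-1}h_j=h_{j-1}$, and
$$\|h_j-h_{j-1}\|_2^2=\|h_j\|_2^2-\|h_{j-1}\|_2^2.$$
Let $J=\lceil D^{1-\delta/8}\rceil$. Since $\|h_j\|_2^2\le jD$, some $N\in(n,n+J]$ satisfies
$$\|h_N-h_{N-1}\|_2^2\le(n+J)D/J\le CD^{1+\delta/8}.$$

Both $\mathcal H_N$ and $S_N$ are invariant under permutations of the observations, so $h_N$ is too. By (12), $\zeta_N$ is orthogonal to $h_{N-1}$. Lemma A.3 now gives
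$$|\langle h_N,R_N\rangle_2|=N\,|\langle h_N-h_{N-1},\Pi_N\zeta_N\rangle_2|\le CD^{2-\delta/16}.$$
It follows that
$$\|h_n\|_2^2\le\|h_N\|_2^2=2\langle h_N,S_N\rangle_2-\|h_N\|_2^2\le\|S_N-R_N\|_2^2+o(D^2).$$
As $N/D\to\alpha$, Lemma A.2 bounds the right side by $nD\big((\sqrt{I_r}+\varepsilon)^2+o(1)\big)$. This holds along every sequence of choices of $A$. Let $\varepsilon\to0$. ∎

### A.4 Lower bounds in Theorems 5.1 and 5.3

Given $\beta$, let $h=A(\beta)(1,\phi^\top)^\top$ be the least-squares regression of $S_n$ on the summary. Put $\Delta=S_n-h$. Given $\beta$, both are centered, and $\Delta$ is uncorrelated with $\phi$.

Averaging $h$ over any randomization in $\phi$ gives an element of $\mathcal H_n$. It has no larger norm and the same inner product with $S_n$. By Proposition A.4,
$$\|h\|_2^2\le\|\Pi_nS_n\|_2^2\le nD\,(I_r+o(1)).\tag{14}$$

Let $W$ be what the merger observes. We use the van Trees argument [13]. The score of the joint density is $\sum_m(h_m+\Delta_m)-\beta/\tau$. By integration by parts, its inner product with $\hat u-u$ is
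$$E\operatorname{div}u=(D-1)E\|\beta\|^{-1}=(1+o(1))D/\gamma.$$
Conditioning on $(W,\beta)$ and applying Cauchy–Schwarz gives
$$(1+o(1))\frac D\gamma\le\|\hat u-u\|_2\Big(\sqrt M\,\|h\|_2+\Big\|E\Big[\sum_m\Delta_m\,\Big|\,W,\beta\Big]\Big\|_2+\frac D\gamma\Big).\tag{15}$$
Taking $h=S_n$ and $\Delta=0$ gives the lower bound on $\mathcal R_{\rm pool}$. For summaries, (14) and (15) give the required bounds once the middle term is shown to be negligible.

**Grid-valued summaries.** Fix $D$ and $\beta$, and let $W=\sum_m\phi_m$. We use a classical Fourier argument for conditional limits, as in [15].

After an injective affine change of coordinates, $\phi$ takes values in $\mathbb Z^k$ and the differences of its support generate $\mathbb Z^k$. The case $k=0$ is trivial. Otherwise its characteristic function satisfies $|\Phi(\theta)|\le e^{-c'\|\theta\|^2}$ on $[-\pi,\pi]^k$, for some $c'>0$.

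Since $\Delta$ is centered and uncorrelated with $\phi$, dominated convergence gives $E_\beta[\Delta e^{i\theta^\top\phi}]=o(\|\theta\|)$ as $\theta\to0$. For $T=M^{-1/2}\sum_m\Delta_m$, Fourier inversion then gives, uniformly in $w$,
$$\big\|E_\beta[T;W=w]\big\|\le\sqrt M\int_{[-\pi,\pi]^k}\big\|E_\beta[\Delta e^{i\theta^\top\phi}]\big\|\,|\Phi(\theta)|^{M-1}d\theta=o(M^{-k/2}).$$

The points $w$ within $R\sqrt M$ of $E_\beta W$ contribute $o(1)$ in total. The others contribute $O(1/R)$, by Chebyshev and Cauchy–Schwarz. Hence $E_\beta[T\mid W]\to0$ in $L^1$.

The variables $\|T\|^2$ are uniformly integrable, by the central limit theorem and their constant mean. So the convergence also holds in $L^2$. Finally $E_\beta\|T\|^2\le nD$, so we may integrate over $\beta$. The middle term of (15) is $o(\sqrt M)$, which proves the lower bound in Theorem 5.1.

**Lipschitz merges.** Replace the sum by $W=\sum_m\phi_m+\eta Z$, where $Z$ is an independent standard Gaussian vector and $\eta=M^{1/3}$. This changes the output by at most $B\sqrt L\,M^{-2/3}=o(M^{-1/2})$ in $L^2$.

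Work given $\beta$, and put $\tilde\phi=\phi-E_\beta\phi$, so that $\|\tilde\phi\|\le2$. Let
$$\ell(w)=\exp\big(\tilde\phi^\top w/\eta^2-\|\tilde\phi\|^2/(2\eta^2)\big).$$
Jensen's inequality gives $E_\beta\ell(w)\ge e^{-2/\eta^2}$. With primes denoting an independent copy,
$$E_\beta\big\|E_\beta[\Delta\mid\phi+\eta Z]\big\|^2=E_{w\sim\mathcal N(0,\eta^2I_L)}\frac{\|E_\beta[\Delta\,\ell(w)]\|^2}{E_\beta\ell(w)}\le e^{2/\eta^2}E_\beta\Big[\Delta^\top\Delta'\,e^{\tilde\phi^\top\tilde\phi'/\eta^2}\Big].$$
The constant and linear terms of the exponential contribute zero. So the right side is at most $CnD\eta^{-4}$.

Adding the other, independent summaries can only reduce the norm of this conditional expectation. The square of the middle term in (15) is therefore at most $CM^2nD\eta^{-4}=o(MnD)$. This proves Theorem 5.3. ∎

### A.5 Upper bound in Theorem 5.1

First let $r\ge2$. The law of $z-\omega$ under $\nu$ has density $e^{O(1+|z-\omega|)}$ relative to $\mathcal N(0,V)$, uniformly in $(\omega,y)$. So the coefficients of $\pi_r$ in powers of $z-\omega$ are bounded and continuous. This supplies the uniform integrability used below. Let $P_\perp=I_D-uu^\top$.

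*Variance.* Put $\rho_i=s_{y_i}(x_i^\top\beta)-\pi_r(x_i^\top\beta;\omega_i,y_i)$. Then
$$\Psi(\beta)-(S_n-R_n)=\sum_ix_i(f_i-\rho_i)-\sum_it_i.$$
Lemma A.1 gives $E(f_i-\rho_i)^2\le\varepsilon^2+o(1)$. The design matrix $X$ has operator norm at most $C\sqrt D$ outside an event of exponentially small probability. With Lemma A.2, the right side has $L^2$ norm at most $C\varepsilon D+o(D)$, where $C$ does not depend on $\varepsilon$.

Moreover $u^\top R_n=0$ and $\|u^\top S_n\|_2\le\sqrt n$. Apply Lemma A.2 and let $\varepsilon\to0$ to obtain
$$E_\beta\|P_\perp\Psi(\beta)\|^2/(nD)\to I_r\quad\text{in }L^1.\tag{16}$$
The same operator norm bound gives $\|\Psi(\gamma u)-\Psi(\beta)\|_2=o(D)$.

*Slope.* Given $\beta$, the law of a block is invariant under orthogonal maps fixing $u$, and these maps leave every $\omega_i$ unchanged. Hence, exactly,
$$E_\beta\Psi(\gamma u)=n\lambda_0u,\qquad -E_\beta\nabla\Psi(\gamma u)=n(\lambda_\perp P_\perp+\lambda_\parallel uu^\top).\tag{17}$$
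Here
$$\lambda_0=E_\beta[x_1^\top u\;\pi_r],\qquad \lambda_\perp=-E_\beta\big[\|P_\perp x_1\|^2\,\partial_z\pi_r\big]/(D-1),$$
with $\pi_r$ evaluated at $(\gamma x_1^\top u;\omega_1,y_1)$. By Lemma A.1 and (6), $\lambda_0\to0$ and $\lambda_\perp\to I_r$ in every $L^k$.

*Risk.* We have $E_\beta[yx]=a_\beta u$, where
$$a_\beta=\|\beta\|\sum_kE_\beta\,\sigma'(x^\top\beta+b_k)\ge c\min(1,\|\beta\|).$$
The influence function of $u_0$, per block, is $\xi_0=P_\perp\sum_iy_ix_i/(na_\beta)$. It satisfies $E_\beta\|\xi_0\|^2\le C(1+\|\beta\|^{-2})$.

By (17), rule (8) returns exactly $u$ at the expected summary. Differentiating it gives the influence function
$$\xi=\Big(1-\frac{n(\lambda_0+\gamma\lambda_\perp)}\kappa\Big)\xi_0+\frac{P_\perp\Psi(\gamma u)}\kappa .$$
The first term tends to zero in $L^2$. By (16), $\|\xi\|_2^2\to1/(\alpha\gamma^2I_r)$.

For fixed $D$, with $\bar\phi$ the average summary,
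$$\|\hat u-u\|\le C_D\,(1+\|E_\beta\phi\|)\,(1+\|\beta\|^{-1})\,\|\bar\phi-E_\beta\phi\|.$$
All moments of $\phi$ are finite. So $\sqrt M\|\hat u-u\|$ is bounded in $L^3$ once $D$ is large, and the delta method gives $M\,E\|\hat u-u\|^2\to\|\xi\|_2^2$. Unbiased rounding preserves $E_\beta\phi$, and changes this limit arbitrarily little on a fine enough grid.

For $r=1$, the same argument gives
$$\xi=\big(1-E_\beta[u^\top\bar\beta_n]/\kappa\big)\,\xi_0+P_\perp\bar\beta_n/\kappa.$$
By Lemma A.1, $u^\top\bar\beta_n\to q/\gamma$ and $\|P_\perp\bar\beta_n\|^2\to qV/\gamma^2$. Thus $\|\xi\|_2^2\to V/q$, which equals $1/(\alpha\gamma^2I_1)$ by (4).

Finally, polynomials are dense in $L^2(\nu)$, so $I_r\uparrow I_\infty$. Since $\mathcal R_{\rm pool}\le\mathcal R(2D^r)$ for every $r$, the pooled upper bound follows. ∎

### A.6 Proof of Theorem 5.2

For $r=2$ we have $\Psi(\theta)=g-H\theta$. In (17),
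$$\lambda_\parallel\to E[(1/v-1/V)z^2]/\gamma^2>0.$$
By the law of large numbers, $\hat\beta\to t_\beta u$ with $t_\beta=\gamma+\lambda_0/\lambda_\parallel$, and $t_\beta\to\gamma$ in probability. When $t_\beta>0$, the direction of $\hat\beta$ has influence function
$$P_\perp\Psi(t_\beta u)/(n\lambda_\perp t_\beta).$$
Since $E_\beta\|\Psi(t_\beta u)-\Psi(\beta)\|^2\le CD^2(t_\beta-\|\beta\|)^2$, the limit of the trace follows from (16).

Now suppose $(\gamma,b)$ is unknown. Reserve $n_0=\lceil D^{3/4}\rceil$ observations in each block, and let $G$ be standard Gaussian. Their class frequencies estimate $E\sigma(\gamma G+b_k)$. The U-statistic with kernel $1[y>1]\,1[y'>1]\,x^\top x'$ estimates $(E[G\sigma(\gamma G+b_1)])^2$, with conditional variance $O(1/n_0+D/n_0^2)$.

These quantities determine $(\gamma,b)$. Indeed, two logistic curves with equal Gaussian means and different slopes cross once, so the steeper curve has the larger covariance with $G$. Minimum-distance estimation on the compact set therefore gives rotation-invariant estimates with error $\varepsilon_D=o_P(1)$.

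Use these estimates for the remaining observations. Interpolate between the true and estimated log posteriors, as in the proof of (9). Along the path the variance inequality holds with constant $C/D$, and the second moment of $\beta$ is at most $C(1+n\|X\|_{\rm op}^2/D^2)$. The gradient of the log ratio is at most
$$C\varepsilon_D\big(\sqrt n\,\|X\|_{\rm op}+D\|\beta\|\big).$$
So each $\bar\beta_{-i}$ changes by $o(1)$ in every $L^k$. As $x_i$ is independent of both versions, the same is true of $\omega_i$.

The coefficients in $H$ and $g$ are continuous in $(\omega,\gamma,b)$, with at most linear growth in $\omega$. Thus $\Psi(\beta)$ changes by $o(D)$ in $L^2$, and the $\lambda$'s change by $o(1)$. The symmetry behind (17) still holds, so the conclusions are unchanged. ∎

### A.7 Proof of Corollary 6.1

**(a)** The function $s_y$ is bounded and nonconstant, so it is not a polynomial. Since $\nu$ has a positive density, the projection residual is nonzero.

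**(b)** We have $I_1\ge E(E[s_y\mid y])^2>0$, so (4) gives $V\to0$. Under $\nu$, the variable $G_2$ has density $e^{O(\sqrt V(1+|G_2|))}$ relative to the standard Gaussian. Its $r$th power therefore has squared distance $r!+o(1)$ from the polynomials of lower degree, uniformly in $(\omega,y)$.

All derivatives of $s_y$ are bounded. Taylor expansion at $\omega$ gives
$$I_\infty-I_r\sim V^r\,E\,s_y^{(r)}(z)^2/r!.$$
In particular $I_1\to I_\infty$, so $V\sim1/(\alpha I_\infty)$ by (4). The claim follows.

**(c)** For $K=2$, each $s_y$ has constant sign. By (5), $a:=E_\nu|s_y|=|\mu-\omega|/V$. Jensen's inequality gives $Ea^j\le C_jV^{-j/2}$ for $j\ge1$. Also
$$Ea=2I_\infty=2E\sigma'(z+b_1)\asymp1/\gamma.$$
Therefore
$$1-\frac V{\gamma^2}=\alpha V\,Ea^2\le\alpha V\,(Ea)^{1/2}(Ea^3)^{1/2}\le C\Big(\frac V{\gamma^2}\Big)^{1/4},$$
which forces $V\ge c\gamma^2$.

Under a log-concave law, every polynomial of degree less than $r$ has $L^4$ norm at most $C_r$ times its $L^2$ norm [7]. By Hölder's inequality and $|s_y|\le1$,
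$$\|\pi_r\|_{L^2(\nu)}\le C_r\|s_y\|_{L^{4/3}(\nu)}\le C_r\,a^{3/4}.$$
Hence $I_r\le CV^{-3/4}\le C\gamma^{-3/2}$. Divide by $I_\infty\asymp1/\gamma$. ∎
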